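# The output-sensitive complexity of non-stationary reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papadimitriou and Peng showed that, under the strong exponential time hypothesis (SETH), keeping the value of a Markov decision process approximately up to date can cost almost as much per modified state-action pair as solving the process anew. We ask whether this can happen when the solution itself barely moves, and we prove that it cannot. Near-optimal values and a near-optimal policy can be maintained over any $T$ modifications in total time $\mathrm{poly}(H/\epsilon)\cdot\widetilde O(T+\Phi)$. Here $H$ is the horizon, $\epsilon$ is the accuracy, and $\Phi$ is the $\ell_1$ distance travelled by the table of optimal $Q$-values. The linear dependence on $\Phi$ is optimal under SETH, and lazy value iteration does not achieve it. As a consequence, adversarial modifications at *random locations* take amortized time polylogarithmic in the number of states. For two-player games, random locations remain hard.

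## 1 Introduction

A reinforcement learning agent whose environment changes must either repair its solution or discard it. Papadimitriou and Peng [PP23] made this choice a problem in computational complexity, called non-stationary reinforcement learning (NSRL). A finite-horizon Markov decision process (MDP) with $N$ state-action pairs is modified one pair at a time, and its optimal value must be approximated after each modification. They proved that this takes $N^{1-o(1)}$ amortized time under SETH. They also showed that time $\widetilde O(H^5/\epsilon^3)$ suffices if actions are only added.

These two results differ in how far the *solution* travels. In the hard instance, the $Q$-values of many actions swing back and forth. When actions are only added, each $Q$-value climbs through $[0,H]$ once. This suggests a question about arbitrary update sequences.

*Can an MDP be kept solved in time proportional to the distance that its optimal $Q$-values actually move?*

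Exact propagation of changes does not achieve this, because one update may alter most of the values by tiny amounts. The usual remedy is to ignore changes below a threshold. We show that it fails too, however the thresholds for the different steps are chosen. It can spend $\Omega(N)$ time per update while the whole table moves by $O(1)$.

Nevertheless the answer is yes, up to a factor polynomial in $H$ and $1/\epsilon$ (Theorem 3.1). The algorithm need not know the distance in advance. It is deterministic for sparse MDPs, and in general it withstands an adversary who sees its entire memory. For MDPs of bounded degree, its running time is even competitive with the number of table entries that a somewhat more accurate offline algorithm must *rewrite*.

The theorem also tells us how precisely an adversary must aim in order to make NSRL hard. Suppose that the modified pair is drawn from a distribution giving no pair probability above $\kappa/N$, after which the adversary decides how to modify it. Then the amortized cost is $\mathrm{poly}(H/\epsilon)\cdot\widetilde O(\kappa)$, and $\kappa^{1-o(1)}$ is necessary under SETH. The worst case studied in [PP23] is the endpoint $\kappa=N$.

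### Related work

The closest work is [PP23]. We know of no earlier bound on the update time of approximate NSRL in terms of the movement of the solution, or for randomly located updates. Variation budgets are standard in the study of dynamic regret [MZZ+21], where they measure the change in the model. The scheduling of replanning is studied in [MPH+26]. Selective propagation of changes underlies prioritized sweeping [MA93, PD26] and truncated incremental search [AL16].

Charging a dynamic algorithm to the change in its output is the idea of bounded incremental computation [RR96], which counts the changed entries of an exact solution. Bhattacharya, Buchbinder, Levin and Saranurak [BBLS23] use projections to maintain approximate solutions of packing-covering programs with competitive *movement*. They raise the question of obtaining small update time as well. Our random locations are the smoothed adaptive adversaries of [HRS21]. See [AH98, MP25] for random and smoothed updates to graphs.

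Several of our tools are old. The Raise move below is a relaxation step for a linear inequality [Agm54, MS54]. Moves that adjust both a state and its successor appear in residual gradient methods [Bai95] and primal-dual MDP solvers [Wan20]. Squared distance to a moving target is the usual potential in tracking analyses [HW01, Zin03]. Our sampled counters are in the spirit of [Mor78].

### A brief overview of the main result

Lazy value iteration fails because small ignored errors add up along a trajectory. A suboptimal action may then appear optimal. Its fluctuations are passed on to all predecessors, although no true state value has changed.

We allow only moves that bring the estimate $v$ closer to the unknown optimal value $V^*$, in a weighted Euclidean norm. The Bellman equation has two halves. The first consists of the linear inequalities $v(s)\ge r(s,a)+P_{s,a}v$. When one is violated, we raise $v(s)$ *and lower the successors*. We do not know which of them was wrong, but the combined move approaches $V^*$.

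The second half says that some action attains $v(s)$, and this condition is not convex. However, once the linear inequalities nearly hold, $v$ is nearly an upper bound on $V^*$ everywhere. A state that exceeds its Bellman backup by a sufficiently large margin is then certainly too high, so lowering it also approaches $V^*$. We therefore give the first kind of move strict priority, and give the second a threshold about $H$ times larger.

All work is now paid for by a potential that the movement of $V^*$ replenishes. Changing $v(s)$ costs time proportional to the probability flowing into $s$, so we weight the norm by this inflow. Finally, a single-pair update moves all optimal values in the same direction. For this reason the weighted movement of $V^*$ is at most twice the $\ell_1$ movement of $Q^*$.

## 2 Preliminary Definitions

An MDP has disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$, and every state has at least one action. Let $N$ be the total number of state-action pairs; in the notation of [PP23], $N=SAH$. A pair $e=(s,a)$ with $s\in\mathcal S_h$ has a reward $r(e)\in[0,1]$ and a distribution $P_e$ on $\mathcal S_{h+1}$. We set $P_e=0$ when $h=H$. Write $P_ev=\sum_{s'}P_e(s')v(s')$ and
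$$\mathcal Bv(s)=\max_a\{r(s,a)+P_{s,a}v\}.$$
The optimal values satisfy $V^*=\mathcal BV^*$ and $Q^*(e)=r(e)+P_eV^*$, and lie in $[0,H]$. For a policy $\pi$, the operator $\mathcal B^\pi$ uses the action $\pi(s)$ in place of the maximum, and $V^\pi$ is its fixed point. Backward induction on $h$ gives the following.

**Fact 2.1.** *Let $x\ge0$. If $v\ge\mathcal Bv-x$ everywhere, then $v\ge V^*-(H-h+1)x$ on $\mathcal S_h$. If $v\le\mathcal B^\pi v+x$ everywhere, then $v\le V^\pi+(H-h+1)x$ on $\mathcal S_h$.*

**Updates.** We are given MDPs $\mathcal M_0,\dots,\mathcal M_T$ online, as tables of their nonzero entries. The MDP $\mathcal M_t$ agrees with $\mathcal M_{t-1}$ except possibly at one pair $e_t$. Following [PP23], an update is *elementary* if it changes at most the reward and two transition probabilities of that pair. Arithmetic operations have unit cost. The notation $\widetilde O$ hides factors polylogarithmic in $N,T,1/\epsilon$ and the inverse failure probability $1/\delta$.

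An algorithm *maintains an $\epsilon$-solution* if after every update it holds explicit tables $v,q,\pi$ with
$$\|v-V_t^*\|_\infty\le\epsilon,\qquad \|q-Q_t^*\|_\infty\le\epsilon,\qquad V_t^\pi\ge V_t^*-\epsilon .$$

**Variation.** The *variation* of the sequence is
$$\Phi=\sum_{t=1}^T\|Q_t^*-Q_{t-1}^*\|_1 .$$

**Weights and guides.** The *inflow* of a state is $c(s)=\sum_eP_e(s)$. Its *weight* in $\mathcal M_t$ is $w_t(s)=1+c_t(s)$. A *$\mu$-guide* is a sequence $W=(W_0,\dots,W_T)$ of $[0,H]$-valued functions on the states with $\|W_t-V_t^*\|_\infty\le\mu$ for all $t$. Its length is
$$\operatorname{len}(W)=\sum_{t=1}^T\sum_s w_t(s)\,|W_t(s)-W_{t-1}(s)|.$$
Guides occur only in the analysis. The main theorem uses $W=V^*$.

## 3 An output-sensitive algorithm for NSRL

**Theorem 3.1 (Main result).** *Let $0<\epsilon\le1$. After preprocessing in time nearly linear in the size of $\mathcal M_0$, an $\epsilon$-solution can be maintained over $T$ updates as follows.*

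*(a) If every transition distribution has support at most $d$, a deterministic algorithm handles arbitrary single-pair updates in total time*
$$\widetilde O\big(dH^4\,(T+\Phi/\epsilon)\big).$$

*(b) With no restriction on supports, a randomized algorithm handles elementary updates in total time*
$$\widetilde O\big(H^7\,(T+\Phi)/\epsilon^2\big).$$
*With probability at least $1-\delta$, the time bound holds and all outputs are correct, even against an adversary who sees all past random choices.*

**Parameters.** Let $\mu=\epsilon/(13H^2)$. In case (a) the step size is $\eta=\mu$. In case (b), for a large constant $C$, let
$$L=C\ln\frac{2NHT}{\epsilon\delta},\qquad n=\left\lceil\frac{2H^2L}{\mu^2}\right\rceil,\qquad \eta=\frac{\mu}{4\sqrt{nL}} .$$

### 3.1 Construction of the algorithm

The algorithm moves $v$. A subroutine, the *tracker*, adjusts $q$ so that in the current MDP
$$|q(e)-r(e)-P_ev|\le\mu\quad\text{for every pair }e. \tag{I}$$
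The policy $\pi$ is greedy with respect to $q$.

> **Algorithm 1 (Two-sided relaxation).** Initially $v=V_0^*$, $q=Q_0^*$ and $w=w_0$.
>
> **Update** $t$, which changes pair $e$ from $(r,P)$ to $(r',P')$:
> 1. Set $w\leftarrow w_t$, $\ \widehat\Delta\leftarrow r'-r+(P'-P)v$, and $K\leftarrow1+\lceil|\widehat\Delta|/\epsilon\rceil$.
> 2. For $k=1,\dots,K$, give $e$ the parameters $(1-\frac kK)(r,P)+\frac kK(r',P')$ and call Repair. Each iteration is a *stage*.
>
> **Repair.** Make the following *moves* until neither is enabled.
> - **Raise.** If some pair $(s,a)$ has $q(s,a)>v(s)+5\mu$, add $\eta/w(s)$ to $v(s)$, and subtract $\eta\,p(s')/w(s')$ from $v(s')$ for all $s'$. In case (a), $p=P_{s,a}$. In case (b), $p$ is the point mass at a fresh sample from $P_{s,a}$. At the last step, $p=0$.
> - **Lower.** If no Raise is enabled and some state has $v(s)>\max_aq(s,a)+6H\mu$, subtract $\eta/w(s)$ from $v(s)$.
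>
> Changed entries of $v$ are clipped to $[0,H]$ and reported to the tracker.

We keep the values $q(s,\cdot)$ of each state in a heap, and keep lists of the states that pass each of the two tests. Finding a move, or recording a change in one entry of $v$ or $q$, then takes $O(\log N)$ time.

The MDP of a stage differs from $\mathcal M_t$ in at most one pair. Hence its inflows satisfy
$$c(s)\le w(s). \tag{1}$$

**The tracker in case (a).** For each entry $P_e(s)>0$ we store a copy $\bar v_e(s)$ of $v(s)$, and we keep $q(e)=r(e)+\sum_sP_e(s)\bar v_e(s)$. A copy is renewed once $v(s)$ has travelled a total distance greater than $\mu/(2dP_e(s))$ since the copy was made. To detect this, each state records its total distance travelled and keeps the expiry points of its copies in a heap. When a stage changes $e$, all copies belonging to $e$ are made afresh.

**The tracker in case (b).** Changes in $v$ are processed one coordinate at a time. When $v(s)$ changes by $x$ and $c(s)>0$, draw one pair $e$ with probability $P_e(s)/c(s)$, and add $c(s)x$ to $q(e)$. Call this a *hit* on $e$. After every $n$-th hit on $e$, reset $q(e)$ to $r(e)$ plus the average of $v$ over $n$ fresh samples from $P_e$.

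When a stage changes $e$, add to $q(e)$ the exact resulting change in $r(e)+P_ev$. For an elementary update this has at most three terms. Balanced trees of partial sums over the rows and columns of $P$ support sampling and entry changes in $O(\log N)$ time.

### 3.2 Analysis

The lemmas of this section are proved in Appendix A. The first uses the fact that only one pair changes at a time.

**Lemma 3.2 (One direction).** *If one pair $e$ is changed and $Q^*(e)$ changes by $\Delta$, then the change in every entry of $Q^*$ and $V^*$ lies between $0$ and $\Delta$. Moreover, $\operatorname{len}(V^*)\le2\Phi$.*

**Lemma 3.3 (Accuracy).** *Assume (I), and let $V^*$ refer to the current MDP.*

*(i) If Lower is enabled at $s$, then $v(s)>V^*(s)+5\mu$.*

*(ii) If no move is enabled, then $-6H\mu\le v-V^*\le7H^2\mu$, and $(v,q,\pi)$ is an $\epsilon$-solution.*

Let $U$ be any $[0,H]$-valued function within $\mu$ of the current $V^*$. Define
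$$z=v-U,\qquad \Psi=\sum_sw(s)z(s)^2 .$$
The *noise* of a Raise at $e$ is $\xi=(P_e-p)z$, evaluated before the move. The noise of a Lower is $0$. In case (a) all noises vanish.

**Lemma 3.4 (Progress).** *Assume (I). The change in $\Psi$ caused by a move is at most $-2\eta\mu+2\eta\xi$.*

**Lemma 3.5 (Number of moves).** *Given a $\mu$-guide $W$, one can choose a function $U$ for each stage so that the following holds. Consider an initial part of the execution that contains $J$ moves and in which (I) holds at every test of Repair. Then*
$$2\eta\mu J\le\Psi_0+\epsilon^2T+12\epsilon\operatorname{len}(W)+2\eta\sum_{j\le J}\xi_j, \tag{2}$$
*where $\Psi_0=\sum_sw_0(s)(V_0^*(s)-W_0(s))^2$. This part contains at most $3T+\min\{\Phi,HT\}/\epsilon$ stages. If $W=V^*$, then $U$ is the optimal value of the current MDP.*

**Lemma 3.6 (Trackers).** *In case (a), (I) always holds at the tests of Repair, and moves and stages cost $\widetilde O(d)$ amortized time each.*

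*In case (b), they cost $\widetilde O(1)$ amortized time each. A* period *of a pair begins at initialization or with a reset, and ends just before its next reset. Given the past, the pair violates (I) during a period with probability at most $4\exp(-L)$.*

**Proof of Theorem 3.1.** Preprocessing consists of backward induction and building the heaps and trees. Take $W=V^*$, so that $\Psi_0=0$ and $\operatorname{len}(W)\le2\Phi$.

(a) Since $\eta=\mu$ and there is no noise, (2) gives
$$J\le\frac{\epsilon^2T+24\epsilon\Phi}{2\mu^2}=O\big(H^4(T+\Phi/\epsilon)\big).$$
In particular, Repair always terminates. Lemma 3.3 gives correctness, and Lemmas 3.5 and 3.6 give the running time.

(b) Given the past, each $\xi_j$ has mean zero and lies in an interval of length $2H$. By Hoeffding's lemma, $\exp(\lambda\sum_{j\le J}\xi_j-\lambda^2H^2J/2)$ is a supermartingale in $J$. Ville's inequality says that a nonnegative supermartingale starting at $1$ ever reaches $\exp(L)$ with probability at most $\exp(-L)$. Take $\lambda=\mu/H^2$. Except with probability $\exp(-L)$,
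$$\sum_{j\le J}\xi_j\le\frac{\mu J}{2}+\frac{H^2L}{\mu}\quad\text{for all }J. \tag{3}$$
Together, (2) and (3) give
$$J\le\frac{\epsilon^2T+24\epsilon\Phi}{\eta\mu}+\frac{2H^2L}{\mu^2}=O\!\left(\frac{H^7L\,(T+\Phi)}{\epsilon^2}\right), \tag{4}$$
because $1/(\eta\mu)=O(HL/\mu^3)=O(H^7L/\epsilon^3)$.

It remains to justify (I). We always have $\Phi\le NHT$. Let $J^*$ be the integer part of the middle expression in (4) with $NHT$ in place of $\Phi$. It is at most $L$ times a fixed polynomial in $NHT/\epsilon$. For large $C$, with probability at least $1-\delta$, inequality (3) holds and none of the first $N+2(J^*+1)$ periods contains a violation of (I).

Each move starts at most two periods. On this event, therefore, (I) holds through the first $J^*+1$ moves, and (4) shows that move $J^*+1$ never occurs. Thus (I) and (4) hold for the entire execution. We conclude as in (a). ∎

Other guides give two further results. The first shows that small fluctuations of the solution need not be paid for at all.

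**Corollary 3.7 (Competing with the rewriting of a table).** *Suppose all supports and inflows are at most $d$. Let $R$ be the least total number of entry changes in any sequence of tables $W_0,\dots,W_T$ with $\|W_t-V_t^*\|_\infty\le\epsilon/(13H^2)$. The deterministic algorithm runs in total time $\widetilde O(dN+d^2H^5(T+R)/\epsilon)$.*

**Corollary 3.8 (Generative model).** *Suppose the single-pair updates are fixed in advance. The algorithm is told the rewards and which pair changes, but can only sample the transitions. With probability at least $0.9$, it can maintain an $\epsilon$-solution in total time $\mathrm{poly}(H/\epsilon)\cdot\widetilde O(N+T+\Phi)$, including preprocessing.*

For comparison, define *lazy value iteration* with thresholds $\theta_1,\dots,\theta_H\ge0$. It starts from $v=V_0^*$. Whenever a state $s\in\mathcal S_h$ has $|v(s)-\mathcal Bv(s)|>\theta_h$, it sets $v(s)\leftarrow\mathcal Bv(s)$ and re-evaluates all pairs that can lead to $s$. This is the two-sided version of the rule used in [PP23]. Its errors can add up along a chain of states, so we assume $\sum_h\theta_h\le1$.

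**Proposition 3.9 (Lazy value iteration is not output-sensitive).** *For any such thresholds and any $1\le m<2^{H-3}$, there is a deterministic MDP with $m+O(H)$ pairs with the following property. For every $T$, some sequence of $T$ reward updates has $\Phi\le m+H+T$ and costs lazy value iteration at least $m(T-H)$ operations.*

Take $H=\Theta(\log m)$, $T\ge N$ and constant $\epsilon$. Lazy value iteration then spends $\Omega(N)$ per update, while Algorithm 1 spends $\widetilde O(1)$.

## 4 Randomly located changes

An adversary has *aim* $\kappa\ge1$ if, in each round and with knowledge of the past, it does one of the following.

- It updates a pair of its choice, without decreasing that pair's optimal $Q$-value.
- It names a distribution giving every pair probability at most $\kappa/N$. A pair is drawn from it, and the adversary then decides how to update that pair, if at all.

The initial MDP is arbitrary. The first option alone gives monotone sequences, like those in the incremental model of [PP23].

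**Theorem 4.1 (Efficient algorithm, random locations).** *Against an adversary of aim $\kappa$, with probability at least $1-\delta$,*
$$\Phi\le4\kappa H^2T+NH\big(1+2\ln(1/\delta)\big).$$
*Hence, over $T\ge N$ updates, an $\epsilon$-solution can be maintained with high probability in amortized time $\widetilde O(\kappa dH^6/\epsilon)$ in case (a), and $\widetilde O(\kappa H^9/\epsilon^2)$ in case (b).*

A trajectory uses only $H$ pairs, so a randomly located update is unlikely to damage it. Values therefore fall slowly. They may rise quickly, but in the long run they cannot rise more than they fall. All proofs for this section are in Appendix B.

The next theorem shows that the linear dependence on $\Phi$ and on $\kappa$ is optimal. It replicates the basic gadget of [PP23]. Here SETH is assumed for randomized algorithms.

**Theorem 4.2 (Lower bound).** *Fix $\alpha\in(0,1]$ and $\beta\in(0,1)$, and let $\kappa=\lceil N^\alpha\rceil$. Under SETH, no algorithm with polynomial preprocessing and amortized update time $O(\kappa^{1-\beta})$ maintains the value of an initial state within $1/\log^3N$, with probability $2/3$, against adversaries of aim $\kappa$.*

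*This holds even if $H=2$, supports are polylogarithmic, only rewards change, and every update satisfies*
$$\|Q_t^*-Q_{t-1}^*\|_1\le\kappa+1\qquad\text{and}\qquad\|V_t^*-V_{t-1}^*\|_1\le2 .$$

The last condition shows that Theorem 3.1 fails, under SETH, if $\Phi$ is replaced by the unweighted variation of the $V$-values.

Theorem 4.1 also depends on there being only one player. In a *turn-based game*, some states take a minimum over their actions in place of a maximum.

**Theorem 4.3 (Lower bound, games).** *Fix $\beta\in(0,1)$. Under SETH, no algorithm with polynomial preprocessing and amortized update time $O(N^{1-\beta})$ maintains the value of a turn-based game within $1/3$, with probability $2/3$. This holds even for deterministic games of horizon $O(\log^2N)$ in which every updated pair is drawn uniformly at random.*

## 5 Discussion

For short horizons and moderate accuracy, NSRL is hard only when the optimal $Q$-values move a long way. Sustaining such movement takes an adversary who can aim its harmful changes. In other cases repair is far cheaper than a restart, and a repair rule that also corrects successors realizes this saving.

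We do not claim that our powers of $H$ and $1/\epsilon$ are optimal. For insertions alone, the bound of [PP23] has a smaller power of $H$ than our case (b). We also do not know whether the factor $H^2$ between the two accuracies in Corollary 3.7 is needed.

Finally, does Theorem 3.1 extend to games? Our proof uses the linear inequalities that an optimal value satisfies at every state. Theorem 4.3 does not settle the question, since it places no bound on the variation.

## A Missing proofs from Section 3

**Proof of Lemma 3.2.** Let $e$ belong to step $h$. Values at later steps do not change, and neither do the other $Q$-values at step $h$. If the arguments of a maximum or an average all change by amounts between $0$ and $\Delta$, so does the result. Backward induction proves the first claim.

Put $D=V_t^*-V_{t-1}^*$. Since $|D(s)|\le\max_a|Q_t^*(s,a)-Q_{t-1}^*(s,a)|$, we have $\|D\|_1\le\|Q_t^*-Q_{t-1}^*\|_1$. All entries of $D$ have the same sign, so
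$$\sum_sc_t(s)|D(s)|=\sum_f|P_{t,f}D|,$$
where $f$ ranges over the pairs. The term of $f=e_t$ is zero. Every other term equals $|Q_t^*(f)-Q_{t-1}^*(f)|$. Adding the two bounds and summing over $t$ gives $\operatorname{len}(V^*)\le2\Phi$. ∎

**Proof of Lemma 3.3.** In both parts no Raise is enabled, so (I) gives $\mathcal Bv\le v+6\mu$. By Fact 2.1,
$$v\ge V^*-6(H-h+1)\mu\quad\text{on }\mathcal S_h. \tag{5}$$
Successors lie at steps $h\ge2$, so $\mathcal Bv\ge V^*-6(H-1)\mu$ everywhere. If Lower is enabled at $s$, then
$$v(s)>\mathcal Bv(s)-\mu+6H\mu\ge V^*(s)+5\mu .$$
This proves (i).

If no Lower is enabled either, then $v\le\mathcal B^\pi v+(6H+1)\mu$. Fact 2.1 and (5) give
$$V^*-6H\mu\le v\le V^\pi+7H^2\mu\le V^*+7H^2\mu .$$
Hence $V^\pi\ge V^*-13H^2\mu=V^*-\epsilon$. By (I), $\|q-Q^*\|_\infty\le7H^2\mu+\mu\le\epsilon$. ∎

**Proof of Lemma 3.4.** Clipping cannot increase $\Psi$, since $U$ takes values in $[0,H]$. We may therefore ignore it.

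Consider a Raise at $e=(s,a)$. By (I), $r(e)+P_ev-v(s)>4\mu$. Since $r(e)+P_eV^*\le V^*(s)$, we also have $r(e)+P_eU-U(s)\le2\mu$. Subtracting gives $z(s)-P_ez<-2\mu$. The state $s$ is outside the support of $p$, so $\Psi$ changes by
$$2\eta\big(z(s)-pz\big)+\eta^2\left(\frac1{w(s)}+\sum_{s'}\frac{p(s')^2}{w(s')}\right)\le-4\eta\mu+2\eta\xi+2\eta^2 .$$
As $\eta\le\mu$, this is at most $-2\eta\mu+2\eta\xi$.

For a Lower at $s$, Lemma 3.3(i) gives $z(s)>4\mu$. The change is $-2\eta z(s)+\eta^2/w(s)\le-2\eta\mu$. ∎

**Proof of Lemma 3.5.** No move is enabled initially or at the end of a stage. Lemma 3.3(ii) applies at these moments.

*Stages.* Fix update $t$ and let
$$\Delta=Q_t^*(e_t)-Q_{t-1}^*(e_t)=r'-r+(P'-P)V_{t-1}^* .$$
The entries of $v-V_{t-1}^*$ lie in an interval of length at most $13H^2\mu=\epsilon$. Thus $|\widehat\Delta-\Delta|\le\epsilon$, and
$$|\Delta|/\epsilon\le K\le3+|\Delta|/\epsilon .$$
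Summing the upper bound over $t$ bounds the number of stages.

Let $V^{(k)}$ be the optimal value at stage $k$, with $V^{(0)}=V_{t-1}^*$. Each stage changes $Q^*(e_t)$ by exactly $\Delta/K$. By Lemma 3.2, each $V^{(k)}(s)$ is monotone in $k$, with increments of size at most $\epsilon$.

*Choice of $U$.* Let $U^{(0)}=W_{t-1}$ and $U^{(K)}=W_t$. Let $I_s$ be the interval with endpoints $W_{t-1}(s)$ and $W_t(s)$. For $0<k<K$, let $U^{(k)}(s)$ be the point of $I_s$ nearest to $V^{(k)}(s)$. If $W=V^*$, this is $V^{(k)}(s)$ itself.

The number $V^{(k)}(s)$ is a convex combination of $V_{t-1}^*(s)$ and $V_t^*(s)$. The same combination of $W_{t-1}(s)$ and $W_t(s)$ lies in $I_s$ and is within $\mu$ of it. Hence $\|U^{(k)}-V^{(k)}\|_\infty\le\mu$, as Lemma 3.4 requires.

Put $x^{(k)}=U^{(k)}-U^{(k-1)}$. Then $\|x^{(k)}\|_\infty\le\epsilon+2\mu\le2\epsilon$. The sequence $U^{(k)}(s)$ stays in $I_s$ and is monotone apart from its first and last increments. Therefore
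$$\sum_k|x^{(k)}(s)|\le3\,|W_t(s)-W_{t-1}(s)| . \tag{6}$$

*Increases of $\Psi$.* The weights and the function $U$ change only between stages. At these moments $\|z\|_\infty\le7H^2\mu+\mu\le\epsilon$.

Replacing $w_{t-1}$ by $w_t$ increases $\Psi$ by at most $\epsilon^2$, because $\sum_s(w_t(s)-w_{t-1}(s))^+\le1$. Replacing $U^{(k-1)}$ by $U^{(k)}$ increases it by at most
$$\sum_sw_t(s)\Big(2\epsilon|x^{(k)}(s)|+x^{(k)}(s)^2\Big)\le4\epsilon\sum_sw_t(s)|x^{(k)}(s)| .$$
By (6), these increases total at most $\epsilon^2T+12\epsilon\operatorname{len}(W)$. The potential starts at $\Psi_0$ and is nonnegative, so Lemma 3.4 gives (2). ∎

**Proof of Lemma 3.6.** (a) A distribution in a stage has support at most $2d$. Each unexpired copy contributes error at most $\mu/(2d)$ to $q(e)$. This proves (I).

When $v(s)$ changes by $x$, credit each copy $\bar v_e(s)$ with $P_e(s)|x|$. A copy expires only after receiving credit $\mu/(2d)$. By (1), a move that changes $v$ by the vector $x$ distributes total credit at most $\sum_sw(s)|x(s)|\le2\eta=2\mu$. So $J$ moves cause at most $4dJ$ expiries. The remaining work of a move or stage touches $O(d)$ entries.

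(b) A move causes at most two hits, and the $n$ samples of a reset are paid for by the preceding $n$ hits. A stage touches $O(1)$ entries. This proves the time bound.

Fix a period of $e$. By Hoeffding's inequality, its initial error exceeds $\mu/2$ with probability at most $2\exp(-n\mu^2/(2H^2))\le2\exp(-L)$. Let $Z$ be the subsequent change in $q(e)-r(e)-P_ev$. Changes to the parameters of $e$ do not affect $Z$.

A change of $v(s)$ by $x$ adds $y(B-\rho)$ to $Z$. Here $y=c(s)x$, the variable $B$ indicates a hit on $e$, and $\rho=P_e(s)/c(s)$ is its conditional mean. (Nothing is added if $c(s)=0$.) By (1), $|y|\le\eta$.

Let $\lambda=\sqrt{L/n}\le1/2$ and $u=\lambda y/\eta$. Since $\exp(u-u^2)\le1+u$ for $|u|\le1/2$, and $|u|\le\lambda$,
$$\mathbb E\exp\big(u(B-\rho)-\lambda^2B\big)=\exp(-u\rho)\big(1-\rho+\rho\exp(u-\lambda^2)\big)\le\exp(-u\rho)(1+u\rho)\le1 .$$
Thus $\exp(\lambda Z/\eta-\lambda^2k)$ is a supermartingale, where $k\le n$ counts the hits so far in the period. The same holds with $-Z$ in place of $Z$. By Ville's inequality, except with probability $2\exp(-L)$, throughout the period
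$$|Z|\le\frac\eta\lambda(\lambda^2n+L)=2\eta\sqrt{nL}=\frac\mu2 .$$
The two errors sum to at most $\mu$. ∎

**Proof of Corollary 3.7.** Clip an optimal sequence of tables to $[0,H]$. This gives a $\mu$-guide with $\operatorname{len}(W)\le(d+1)HR$. For every $\mu$-guide, $\Psi_0\le\mu^2\sum_sw_0(s)\le2N\mu^2$. Lemmas 3.5 and 3.6 therefore bound the time of the deterministic algorithm by
$$\widetilde O\Big(d\big(N+HT/\epsilon+H^4(T+\operatorname{len}(W)/\epsilon)\big)\Big). \tag{7}$$
Substituting the bound on $\operatorname{len}(W)$ gives the claim. ∎

**Proof of Corollary 3.8.** Let $\epsilon'=\epsilon/(4H)$, $\mu=\epsilon'/(13H^2)$ and $d=\lceil H^4\mu^{-2}\ln(40N(T+1))\rceil$. As in [PP23], replace each transition distribution by an empirical one. We use $d$ samples, drawn initially and whenever the pair is updated. Run the deterministic algorithm on these empirical MDPs with accuracy $\epsilon'$.

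The true values $V_t^*$ do not depend on the samples. By Hoeffding's inequality and a union bound, with probability at least $0.95$,
$$|(\widehat P_{t,e}-P_{t,e})V_t^*|\le\mu/H\quad\text{for all }t,e .$$
By Fact 2.1, the true values then form a $\mu$-guide for the empirical sequence.

The empirical weights have expectation $w_t$. So the length of $V^*$ under these weights has expectation at most $2\Phi$, and is at most $40\Phi$ with probability at least $0.95$. Now (7) bounds the time.

Both $v$ and $q$ are within $\epsilon'+2\mu\le2\epsilon'$ of the true optimal values. Each greedy action therefore has true $Q^*$-value within $4\epsilon'$ of the best. By Fact 2.1 applied to $V^*_t$, the policy loses at most $4H\epsilon'=\epsilon$. ∎

**Proof of Proposition 3.9.** We use the following MDP, for a step $h\ge2$ to be chosen. It has two chains of single-action states, $y_h\to\dots\to y_H$ and $u_1\to\dots\to u_H$. Give $y_h$ a second action $b$, leading to $u_{h+1}$ if $h<H$. Add $m$ single-action states at step $h-1$, all leading to $y_h$. All rewards are initially zero. Every change of $v(y_h)$ costs at least $m$ operations.

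Suppose first that some $2\le h<H$ has $\theta_h<\sigma:=\sum_{j>h}\theta_j$. For each $j>h$, set the reward at $y_j$ to $\theta_j$. No threshold is exceeded, so $v$ remains zero, while $V^*(y_h)$ becomes $\sigma\le1$. These updates contribute at most $m+H$ to $\Phi$.

Now alternate the reward of $b$ between $\sigma$ and $0$. Only one optimal $Q$-value changes, by $\sigma$. But $\mathcal Bv(y_h)$ alternates between $\sigma$ and $0$, so $v(y_h)$ changes at every update.

If there is no such $h$, then $\sum_{j\ge h}\theta_j\ge2\sum_{j>h}\theta_j$ for all $2\le h<H$. It follows that $\theta_H\le2^{2-H}$. Take $h=H$ and alternate the reward of $b$ between $2^{3-H}$ and $0$. Each update changes $v(y_H)$ and contributes $(m+1)2^{3-H}\le1$ to $\Phi$. ∎

## B Missing proofs from Section 4

**Proof of Theorem 4.1.** Let $F_t=\sum_f(Q_{t-1}^*(f)-Q_t^*(f))^+\in[0,NH]$ be the total fall in round $t$. Each $Q$-value stays in $[0,H]$, so
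$$\Phi\le NH+2\sum_tF_t .$$
If the adversary takes its first option, then $F_t=0$ by Lemma 3.2.

Otherwise, condition on the past and fix an optimal policy of $\mathcal M_{t-1}$. Let $\rho_f(e)$ be the probability that the trajectory in $\mathcal M_{t-1}$ that begins with pair $f$ and then follows this policy uses $e$. Then $\sum_e\rho_f(e)\le H$.

The trajectories of this policy in $\mathcal M_{t-1}$ and $\mathcal M_t$ can be coupled to agree until they use $e_t$. Whatever the adversary does to that pair,
$$Q_t^*(f)\ge Q_{t-1}^*(f)-H\rho_f(e_t).$$
We have $\mathbb E\rho_f(e_t)\le\kappa H/N$. Summing over $f$ gives $\mathbb E[F_t\mid\text{past}]\le\kappa H^2$.

Since $\exp(x)\le1+2x$ on $[0,1]$, it follows that
$$\mathbb E\exp\Big(\sum_t\frac{F_t}{NH}\Big)\le\exp\Big(\frac{2\kappa H^2T}{NH}\Big).$$
By Markov's inequality, $\sum_tF_t\le2\kappa H^2T+NH\ln(1/\delta)$ with probability at least $1-\delta$. This bounds $\Phi$, and Theorem 3.1 gives the running times. ∎

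Both lower bounds use the following result.

**Theorem B.1 (Orthogonal Vectors [Wil05]).** *Let $B_1,\dots,B_M$ and $C_1,\dots,C_M$ be nonempty subsets of $[m]$, where $m=\lceil\log^2M\rceil$. Under SETH, for no constant $\gamma>0$ can a bounded-error algorithm decide in time $O(M^{2-\gamma})$ whether some $B_i$ and $C_j$ are disjoint.*

**Proof of Theorem 4.2.** Suppose such an algorithm exists, with preprocessing time $O(N^b)$ for some $b\ge1$. Let
$$n=\lceil M^{1/b}\rceil,\qquad k=\lceil n^\alpha\rceil,\qquad g=\lceil n/k\rceil .$$
Split the sets $B_i$ into $\lceil M/n\rceil$ batches of size $n$, repeating sets if needed. We build one MDP for each batch.

Divide the batch into $g$ groups of at most $k$ sets. At step 2, each group has its own $m$ single-action states, one for each element of $[m]$, with initial reward zero. The only state at step 1 is the initial state. It has one zero-reward action for each $B_i$ in the batch, leading to a uniformly random element of $B_i$ among the states of its group.

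For large $M$ we have $n\le N=n+gm\le gkm$. Hence $N=\widetilde O(n)$ and $k\le\kappa=\widetilde O(k)$.

The adversary always names the uniform distribution on the $gm$ element pairs. This is allowed because $1/(gm)\le\kappa/N$. There are $M$ epochs, each of $\lceil5gm\ln M\rceil$ rounds. When a pair for element $u$ is drawn in epoch $j$, its reward is set to $1$ if $u\notin C_j$, and to $0$ otherwise. An update changes at most $k+1$ optimal $Q$-values and two $V$-values, each by at most $1$.

A given element pair is missed in a given epoch with probability at most $M^{-5}$. So with probability $1-o(1)$, every element pair is drawn in every epoch. At the end of epoch $j$, the initial state then has value $1$ if some $B_i$ in the batch is disjoint from $C_j$. Otherwise its value is at most $1-1/m$. Since $m=O(\log^2N)$, the algorithm distinguishes these cases.

Repeat each batch $O(\log M)$ times and take majorities. The total time is
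$$\widetilde O\Big(\frac Mn\Big(M+M\cdot\frac nk\cdot k^{1-\beta}\Big)\Big)=\widetilde O\big(M^{2-\alpha\beta/b}\big),$$
which contradicts Theorem B.1. ∎

**Proof of Theorem 4.3.** Define $b$, $n$ and the batches as above. For each $u\in[m]$, create $2n$ single-action states at the last step, called the *cells* of $u$. Their rewards are $0$ or $1$, and either $n-1$ or $n$ of them will always equal $1$.

Place a sorting network of depth $O(\log^2n)$ [Bat68] over these cells. Each comparator becomes one maximizing state and one minimizing state, whose actions lead to the comparator's two inputs. Idle wires become single-action states. Let $y_u$ be the output state holding the $n$-th largest input. Its value is $1$ if $n$ cells have reward $1$, and $0$ if $n-1$ do.

For each $B_i$ in the batch, add a minimizing state with actions leading to $y_u$ for $u\in B_i$. The initial state maximizes over these states. All rewards outside the cells are zero. The game has $N=\widetilde O(n)$ pairs and horizon $O(\log^2N)$.

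Epoch $j$ has $\lceil5(N/n)\ln M\rceil=\widetilde O(1)$ rounds. In it, the adversary wants $y_u$ to have value $1$ exactly when $u\notin C_j$. If $y_u$ has the wrong value, at least $n$ of its cells have the property that flipping that one reward corrects it. When such a cell is drawn, the adversary flips it. Otherwise it changes nothing.

Each wrong $y_u$ is thus corrected with probability at least $n/N$ per round. With probability $1-o(1)$, all are correct at the end of every epoch. The game then has value $1$ if some $B_i$ in the batch is disjoint from $C_j$, and $0$ otherwise.

Taking majorities as before, we solve Orthogonal Vectors in time
$$\widetilde O\Big(\frac Mn\big(M+Mn^{1-\beta}\big)\Big)=\widetilde O\big(M^{2-\beta/b}\big),$$
which contradicts Theorem B.1. ∎
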